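# GROWTH OF THE ERROR FUNCTION IN THE ONLINE GRADIENT METHOD WITH A PENALTY TERM AND RESHUFFLED INPUTS

Claude

*Autonomous unpublished manuscript*

**Abstract** *A penalty on the net inputs is meant to keep online training under control. We ask how far the penalized error can rise above its initial value when nothing is assumed about the conditioning of the data. For $N$ weights and $J$ examples, we prove a bound that depends neither on the geometry of the inputs nor on the length of the training. If the order may change arbitrarily between cycles, the worst growth is exponential in $N$, and for small learning rates we determine the base up to replacing $J$ by $2J$. If the orders are independent and identically distributed, the expected error grows by at most a polynomial factor. The results also apply to the residual of the relaxed Kaczmarz iteration.*

**Key words** *Online gradient algorithm, Penalty term, Reshuffling, Growth factor, Boundedness, Kaczmarz method.*

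**AMS subject classifications** 68T07, 65F10, 90C15

## 1 Introduction

Shao, Wu and Li [1] studied an online gradient method that penalizes the squared net inputs and reorders the examples in every cycle. They bound the weights in two steps: the net inputs are bounded by the initial error, and the weights are then recovered by Cramer's rule. The second step depends on the geometry of the inputs. The first appears not to, but it rests on a monotonicity theorem, stated without proof, which ties the learning rate to the size of the initial gradient. For nearly dependent inputs that gradient can be arbitrarily small. We therefore ask whether, at a given learning rate, the penalty controls the error *uniformly over all training sets*, and whether reordering affects the answer.

The method is a relaxed Kaczmarz iteration with a bounded, varying right-hand side. Products of projections onto finitely many affine subspaces stay bounded in any order [2,3], with a bound that depends on the subspaces. The error estimates for noisy systems in [4,5] contain a condition number. Bounds without one are known for consistent systems in cyclic or independently sampled order [6]. They are also known for the last iterate of shuffled gradient methods on convex problems [7,8], where the admissible learning rate or the bound deteriorates with the number of cycles. For a fixed order and a constant rate, a polynomial bound can be extracted from the comparison of peak and mean square gains in [9]. We know of no earlier bound for changing orders that is uniform in both geometry and time, nor of an example of exponential growth.

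The network has $N$ inputs, one output and a sigmoid transfer function $\sigma$. For examples $\{\xi^i,O^i\}_{i=1}^J$ and $\lambda>0$, the error function of [1] is

$$E(\omega)=\sum_{i=1}^J\Big[f_i(\omega\cdot\xi^i)+\frac\lambda2(\omega\cdot\xi^i)^2\Big],\qquad f_i(t)=\frac12\big(O^i-\sigma(t)\big)^2. \tag{1.1}$$

Cycle $n=0,1,\dots$ uses an order $\nu_n$, that is, a permutation of $\{1,\dots,J\}$. It leads from $\omega^{nJ}$ to $\omega^{(n+1)J}$ through the updates

$$\omega\leftarrow\omega-\eta_n\big[f_i'(\omega\cdot\xi^i)+\lambda\,\omega\cdot\xi^i\big]\xi^i,\qquad i=\nu_n(1),\dots,\nu_n(J), \tag{1.2}$$

where $1/\eta_n=1/\eta_0+\beta n$ and $\beta\ge0$.

**Assumption 1** We have $J\ge2$, $\|\xi^i\|\le1$ and $0<\alpha:=\lambda\eta_0\le1$. There is a constant $C$ with $0\le f_i\le C$ and $|f_i'|\le C$ for all $i$.

The condition $\|\xi^i\|\le1$ is a choice of scale. For given $\lambda$ and $f_i$, define the *growth factor*

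$$\Gamma(N,J,\alpha)=\sup\frac{E(\omega^{nJ})}{F},\qquad F=E(\omega^0)+\Big(C+\frac{C^2}{\lambda}\Big)J .$$

The supremum is over all inputs, all $\omega^0$, all $\beta>0$, all sequences of orders and all $n$. Put

$$\tau_l=\frac{\alpha}{2-\alpha}\cot\frac\pi l,\qquad \kappa_l=\sqrt{1+\tau_l^2}.$$

We shall prove

$$\frac12\,\kappa_J^{\,2N-4}\le\Gamma(N,J,\alpha)\le C_1N^2\kappa_{2J}^{\,2N}. \tag{1.3}$$

The upper bound always holds, and the lower bound holds for $N\ge3$ and $\alpha\le1/(8N^2)$. In contrast, independent orders with a common distribution give a bound on the expected error that is polynomial in $N$ and $\alpha J$. Fixed orders and uniformly random orders are both of this kind.

Section 2 contains the lemmas, and Section 3 the three theorems. Section 4 shows that exponential growth occurs even when $J=N$. No theorem of [1] is used. Norms are Euclidean or operator norms, $\|\cdot\|_F$ is the Frobenius norm, $\mathbb E$ is expectation, and $C_1,C_2,\dots$ are absolute constants.

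## 2 Preliminary lemmas

The component of $\omega$ orthogonal to the inputs never changes and does not affect $E$. We may therefore assume that the inputs span $\mathbb R^N$. Let $X$ be the $J\times N$ matrix with rows $\xi^i$, and let $G=XX^T$. Let $\mu_1\ge\dots\ge\mu_N>0$ be the eigenvalues of $X^TX$, so that $\sum\mu_j\le J$, and put $\mu_{N+1}=0$. For $0\le j\le N$, let $P_j$ project orthogonally onto the first $j$ vectors of a fixed orthonormal eigenbasis, and let $Q_j=I-P_j$. The ranges of $XP_j$ and $XQ_j$ are orthogonal.

We abbreviate $\tau=\tau_{2J}$, $\kappa=\kappa_{2J}$ and $\Lambda=1+\alpha J$. Since $J/2\le\cot(\pi/2J)\le 2J/\pi$,

$$\alpha J/4\le\tau\le2\alpha J/\pi. \tag{2.1}$$

A *cycle with step $h\in(0,\alpha]$, order $\nu$ and right-hand side $b\in\mathbb R^J$* consists of the updates

$$p_i=\omega\cdot\xi^i-b_i,\qquad\omega\leftarrow\omega-hp_i\xi^i,\qquad i=\nu(1),\dots,\nu(J). \tag{2.2}$$

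Subtracting a fixed vector $y$ from the weights and $Xy$ from $b$ leaves the vector $p$ unchanged. We call this *shifting by $y$*.

Cycle $n$ of (1.2) has the form (2.2), with step $\alpha_n=\lambda\eta_n$ and a right-hand side $b^n$ whose entries are values of $-f_i'/\lambda$. Denote its vector $p$ by $p^n$, and write

$$x_n=\omega^{nJ},\qquad u_n=Xx_n,\qquad B=C\sqrt J/\lambda,\qquad D=\|u_0\|+B.$$

Then

$$\|b^n\|\le B,\qquad E(x_n)\le CJ+\frac\lambda2\|u_n\|^2,\qquad\frac\lambda2D^2\le2F. \tag{2.3}$$

For a given order, let $L_{ik}=G_{ik}$ if $k$ precedes $i$, and $L_{ik}=0$ otherwise. Put $K=I+hL-\frac h2G$. Part (1) below is the Gauss–Seidel form of a Kaczmarz sweep [10]. Part (3) bounds the angle of $K$ in the sense of [11].

**Lemma 1** Let the cycle (2.2) lead from $x$ to $x'$, and let $\bar x=(x+x')/2$. Then:

(1) $x'=x-hX^Tp$, $\quad Xx-b=(I+hL)p$, $\quad X\bar x-b=Kp$;

(2) $p\cdot(I+hL)p\ge p\cdot Kp\ge\frac12\|p\|^2$, and $\frac12\|p\|\le\|Xx-b\|\le\Lambda\|p\|$;

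(3) $\|p\|\,\|Kp\|\le\kappa\;p\cdot Kp$;

(4) for $0\le j\le N$ and $z=XQ_j\bar x-b$,

$$\|P_jx'\|^2-\|P_jx\|^2=2h\,(p\cdot z-p\cdot Kp)\le-\frac h2\|p\|^2+2h\|z\|^2.$$

**Proof** Summing the updates gives (1). The off-diagonal part of $K$ is skew-symmetric, and $K_{ii}=1-\frac h2\|\xi^i\|^2\ge\frac12$. Since $G$ is positive semidefinite and $\|L\|\le J$, (2) follows.

For (3), number the examples in their order of presentation. The skew-symmetric matrix $\Sigma=(\operatorname{sgn}(i-k))$ has eigenvectors $(\zeta^k)_k$ with $\zeta^J=-1$, and eigenvalues $(\zeta+1)/(\zeta-1)$. Hence $\|\Sigma\|=\cot(\pi/2J)$. Put

$$d=1-h/2,\qquad K_0=dI+\frac h2\Sigma,\qquad c=d\kappa^2.$$

The normal matrix $K_0$ has eigenvalues $d(1+\mathrm it)$ with $|t|\le\tau$, so $\|K_0-cI\|\le d\tau\kappa$. Also $|1-c|\le d\tau\kappa$, because

$$\kappa^2-\tau\kappa\le1\le1/d\le1+\tau\le\kappa^2+\tau\kappa .$$

The map

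$$\iota p=\Big(\big(\sqrt{1-\|\xi^i\|^2}\,p_i\big)_i,\ (p_i\xi^i)_i\Big)$$

is an isometry, and comparison of entries shows that $K=\iota^T\big(I\oplus(K_0\otimes I_N)\big)\iota$. Therefore $\|K-cI\|\le d\tau\kappa=c\tau/\kappa$. Expanding $\|Kp-cp\|^2$ gives

$$2c\;p\cdot Kp\ge\|Kp\|^2+\frac{c^2}{\kappa^2}\|p\|^2\ge\frac{2c}\kappa\|p\|\,\|Kp\|.$$

Finally, the left side of (4) equals $2P_j\bar x\cdot(x'-x)=-2h\,p\cdot XP_j\bar x$, and $XP_j\bar x=Kp-z$. This proves the identity, and the inequality follows from (2). ∎

Fix a step $h$ and put $Y=\sqrt hX$ and $M=(I+hL)^{-1}$. By Lemma 1, $\|M\|\le2$, the symmetric part of $M$ is positive definite, and

$$x'=T_\nu x+hX^TMb,\qquad T_\nu=I-Y^TMY. \tag{2.4}$$

Reversing the order transposes $T_\nu$. The identity in Lemma 1(4), with $j=N$ and $b=0$, gives

$$\|Yx\|^2\le\Lambda^2\big(\|x\|^2-\|T_\nu x\|^2\big). \tag{2.5}$$

In particular, $\|T_\nu\|<1$. The next lemma shows that little energy is lost at times far from all the scales $1/(h\mu_j)$.

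**Lemma 2** Let $\|y_0\|\le1$ and $y_{k+1}=T_{\nu_k}y_k$, with arbitrary orders and a fixed step $h$. For every integer $n\ge1$,

$$\sum_{k=n-1}^{2n-2}\|Yy_k\|^2\le10\Lambda^4\varepsilon(n),\qquad\text{where }\ \varepsilon(n)=\max_{1\le j\le N}\min\Big\{nh\mu_j,\frac1{nh\mu_j}\Big\}.$$

**Proof** Let $j$ be the number of indices $i$ with $nh\mu_i\ge1$. By (2.5), some $k_0\le n-1$ satisfies $\|Yy_{k_0}\|^2\le\Lambda^2/n$. Hence $\|P_jy_{k_0}\|^2\le\Lambda^2\varepsilon(n)$, which is trivial if $j=0$.

All $y_k$ lie in the unit ball. Thus, in every cycle, the vector $z$ of Lemma 1(4) satisfies $h\|z\|^2\le h\mu_{j+1}\le\varepsilon(n)/n$. Summing Lemma 1(4) and using Lemma 1(2), we get

$$\frac1{2\Lambda^2}\sum_{k=k_0}^{2n-2}\|Yy_k\|^2\le\Lambda^2\varepsilon(n)+4\varepsilon(n).\qquad∎$$

**Lemma 3** Let $T_1,T_2,\dots$ be the matrices (2.4) of independent, identically distributed orders, with a fixed step $h$. Put $\Phi_k=T_k\cdots T_1$ and $\Phi_0=I$. Then

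$$\sum_{k=0}^\infty\big(\mathbb E\|Y\Phi_kY^T\|_F^2\big)^{1/2}\le\Theta:=32N^{3/2}\Lambda^3 .$$

**Proof** Write $a_k=\mathbb E\|Y\Phi_kY^T\|_F^2$ and $e_k=\mathbb E\|\Phi_kY^T\|_F^2$. The sequence $e_k$ is nonincreasing. Transposing, and then reversing the independent factors, gives

$$e_k=\mathbb E\|YT_k^T\cdots T_1^T\|_F^2 .$$

Apply Lemma 2 to the reversed orders, starting from each of the $N$ coordinate vectors. This gives

$$n\,e_{2n-2}\le\sum_{k=n-1}^{2n-2}e_k\le10N\Lambda^4\varepsilon(n).$$

Summing (2.5) for each column of $\Phi_kY^T$ gives $\sum_{k\ge2n-2}a_k\le\Lambda^2e_{2n-2}$. By the Cauchy–Schwarz inequality,

$$\sum_{k=2n-2}^{4n-3}\sqrt{a_k}\le\sqrt{20N}\,\Lambda^3\sqrt{\varepsilon(n)}.$$

For $n=1,2,4,\dots$ these ranges cover all $k\ge0$. Each eigenvalue contributes at most $2/(1-2^{-1/2})<7$ to $\sum_l\sqrt{\varepsilon(2^l)}$, and $7\sqrt{20}<32$. ∎

The lower bounds come from almost parallel inputs. Let $\mathbf 1=(1,\dots,1)^T\in\mathbb R^J$, and let $L^0$ be the matrix $L$ for $G=\mathbf 1\mathbf 1^T$. If $M$ has positive definite symmetric part and the columns of $U$ are a basis of $V\subset\mathbb R^J$, put

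$$\Pi(V,M)=I-U(U^TMU)^{-1}U^TM .$$

This is the projection along $V$ onto $\{u:Mu\perp V\}$. It is continuous in $M$.

**Lemma 4** Let $0<h\le\alpha$, and let $V_0\supset V_1\supset\dots\supset V_m\ni\mathbf 1$ be subspaces of $\mathbb R^J$ with $\dim V_0=N$. Let $\nu^{(1)},\dots,\nu^{(m)}$ be orders with matrices $L^0_1,\dots,L^0_m$, and put $\Pi_j=\Pi\big(V_j,(I+hL_j^0)^{-1}\big)$. Then every unit vector $u\in V_0$ satisfies

$$\Gamma(N,J,\alpha)\ge\|\Pi_m\cdots\Pi_1u\|^2 .$$

**Proof** First consider cycles with step $\alpha$ and $b=0$. Every positive semidefinite $G$ with diagonal entries at most $1$ is the Gram matrix of inputs of length at most $1$ that span a space of dimension $\operatorname{rank}G$. A cycle in the order $\nu^{(j)}$ multiplies the vector of net inputs by

$$R_j(G)=I-\alpha GM_j(G),\qquad M_j(G)=(I+\alpha L)^{-1},$$

and these matrices are continuous in $G$.

We have $R_j(G)X=XT$ for a matrix $T$ with $\|T\|<1$. Also, $R_j(G)$ fixes every $v$ with $M_j(G)v\perp\operatorname{range}G$. This gives the classical limit (cf. [12])

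$$\lim_{n\to\infty}R_j(G)^n=\Pi\big(\operatorname{range}G,\,M_j(G)\big). \tag{2.6}$$

For $0<\delta<1$ and $0<\delta_0\le\dots\le\delta_m=\delta/(m+1)$, define

$$G_j=(1-\delta)\frac h\alpha\mathbf 1\mathbf 1^T+\sum_{i=j}^m\delta_iP_{V_i},$$

where $P_V$ is the orthogonal projection onto $V$. The matrix $G_j$ has range $V_j$ and diagonal entries at most $1$.

Let $\epsilon>0$. Fix $\delta$ so small that $\Pi(V_j,M_j(G_j))$ is within $\epsilon$ of $\Pi_j$ for all $j\ge1$ and all choices of the $\delta_i$. Then make the following choices for $j=m,m-1,\dots,1$ in turn. At stage $j$ the matrix $G_j$ is already fixed.

- By (2.6), choose $n_j$ so that $R_j(G_j)^{n_j}$ is within $2\epsilon$ of $\Pi_j$.
- Choose $\delta_{j-1}$ so small that $R_j(G_0)^{n_j}$ is within $3\epsilon$ of $\Pi_j$, however the remaining $\delta_i\le\delta_{j-1}$ are chosen.

Take inputs in $\mathbb R^N$ with Gram matrix $G_0$, and a weight $x$ with $Xx=u$. Use $\nu^{(1)}$ for $n_1$ cycles, then $\nu^{(2)}$ for $n_2$ cycles, and so on. The resulting vector $v$ of net inputs tends to $\Pi_m\cdots\Pi_1u$ as $\epsilon\to0$.

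Now fix $\epsilon$, and run (1.2) with these inputs and orders from $\omega^0=sx$. The number $n=\sum n_j$ is fixed and the $f_i'$ are bounded. Hence $u_n/s\to v$ as $s\to\infty$ and $\beta\to0$. Since the $f_i$ are bounded, $E(\omega^{nJ})/F\to\|v\|^2$. ∎

Let $Z$ be the orthogonal projection onto $\mathbf 1^\perp$. Since $\Pi_j\mathbf 1=0$,

$$Z\Pi_m\cdots\Pi_1=(Z\Pi_m)\cdots(Z\Pi_1). \tag{2.7}$$

**Lemma 5** Let $0<h\le1$, $\mathbf 1\in V$ and $\Pi=\Pi\big(V,(I+hL^0)^{-1}\big)$. Put $t=\frac h{2-h}\cot\frac\pi J$. There is a skew-symmetric operator $A$ on $\mathbf 1^\perp$ such that:

(1) $A\cos\theta=t\sin\theta$ whenever the angle $\theta(i)$ increases by $2\pi/J$ from each example to the next one presented;

(2) $Z\Pi$ fixes $(I+A)q$ for every $q\perp V$;

(3) $\|Z\Pi\|\le\sqrt{1+t^2}$.

**Proof** Number the examples $0,\dots,J-1$ in their order of presentation, and put $d=1-h/2$. For $\zeta=e^{2\pi\mathrm il/J}\ne1$, the operator $Z(I+hL^0)$ multiplies $(\zeta^k)_k$ by

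$$1+\frac h{\zeta-1}=d-\mathrm i\,\frac h2\cot\frac{\pi l}J .$$

On $\mathbf 1^\perp$ it therefore equals $d(I+A)$, where $A$ is skew-symmetric, has norm $t$ and satisfies (1).

If $q\perp V$, then $\Pi$ fixes $(I+hL^0)q/d$. This vector differs from $(I+A)q$ by a multiple of $\mathbf 1$, which gives (2).

For any $u$ we can write $\Pi u=(I+hL^0)q/d$ with $q\perp V$. Then $Z\Pi u=(I+A)q$ and $Z\Pi u-u\in V$. Taking the inner product with $q$ gives $\|q\|^2=q\cdot u$. Hence $\|q\|\le\|u\|$, and

$$\|Z\Pi u\|^2=\|q\|^2+\|Aq\|^2\le(1+t^2)\|u\|^2.\qquad∎$$

Thus a suitable order turns a cosine into a longer cosine with a shifted phase. To repeat this, the added sine must be almost orthogonal to all the earlier ones. Call $\theta:\{1,\dots,J\}\to\mathbb R/2\pi\mathbb Z$ *regular* if its values are the $J$ even multiples, or the $J$ odd multiples, of $\pi/J$.

**Lemma 6** Let $N\ge3$ and $J\ge12N^{3/2}$, and let $\phi$ be a multiple of $\pi/J$. There are regular maps $\theta_1,\dots,\theta_{N-1}$ for which the unit vectors

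$$c_j=\sqrt{2/J}\,\cos\theta_j,\qquad s_j=\sqrt{2/J}\,\sin\theta_j,\qquad s_0=c_1$$

in $\mathbf 1^\perp$ have the following properties:

(1) $c_{j+1}=c_j\cos\phi+s_j\sin\phi$ for $1\le j\le N-2$;

(2) $s_0,\dots,s_{N-1}$ are linearly independent, and $\|P_{W_j}s_j\|\le6N/J$, where $W_j=\operatorname{span}\{s_0,\dots,s_{j-1}\}$.

**Proof** We use a standard balancing fact (see [13]): vectors $g_k\in\mathbb R^j$ of length at most $r$ admit signs with $\|\sum\pm g_k\|^2\le jr^2$. Indeed, a vertex of the polytope $\{-1\le\epsilon_k\le1,\ \sum\epsilon_kg_k=0\}$ has at most $j$ coordinates different from $\pm1$. Rounding these independently to $\pm1$, with unchanged means, gives expected squared length at most $jr^2$.

Take any regular $\theta_1$. Then $s_1\perp s_0$. Given $\theta_{j-1}$, the map $\psi=\theta_{j-1}-\phi$ is regular, and its set of values is symmetric about $0$. Pair distinct indices $i,i'$ when $\psi(i')=-\psi(i)$. Unpaired indices have $\sin\psi=0$.

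Put $\theta_j=\pm\psi$, with one sign for each pair. For every choice of signs, $\theta_j$ is regular and $\cos\theta_j=\cos\psi$, which is (1).

Each pair contributes a vector of length at most $4\sqrt j/J$, multiplied by its sign, to $(s_j\cdot s_l)_{l<j}$. We can therefore choose the signs so that

$$\sum_{l<j}(s_j\cdot s_l)^2\le16j^2/J^2 .$$

The Gram matrix of $s_0,\dots,s_{N-1}$ then differs from $I$ by at most $\sqrt{32N^3}/J<\frac12$ in Frobenius norm. Its eigenvalues exceed $\frac12$, so the vectors are independent and $\|P_{W_j}s_j\|^2\le32N^2/J^2$. ∎

## 3 Main results

We begin with arbitrary orders. The proof bounds the slowest eigendirection first and treats it as a disturbance of the faster ones.

**Theorem 7 (Uniform boundedness theorem)** Under Assumption 1, for every sequence of orders and every sequence of learning rates $0<\eta_n\le\eta_0$,

$$\|u_n-u_0\|\le2e^9N\kappa^ND,\qquad\|x_n-x_0\|\le\frac{9\kappa D}{\sqrt{\mu_N}} .$$

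In particular, $\Gamma(N,J,\alpha)\le C_1N^2\kappa_{2J}^{2N}$.

**Proof** After shifting by $x_0$, the initial weight is $0$ and all right-hand sides have norm at most $D$. For the shifted weights put

$$S_j=\sup_n\|XQ_jx_n\|,\qquad\rho_j=\kappa\sqrt{1+17\mu_j/J}.$$

Then $S_N=0$. We claim that if $j\ge1$ and $S_j<\infty$, then

$$\mu_j\|P_jx_n\|^2\le\rho_j^2(S_j+2D)^2-S_j^2\qquad\text{for all }n. \tag{3.1}$$

This holds for $n=0$. By induction, it suffices to check it at the end of a cycle $x\to x'$ with $\|P_jx'\|\ge\|P_jx\|$.

Let $s=\|XQ_j\bar x\|\le S_j$. The vector $z$ in Lemma 1(4) has norm at most $s+D$, and $p\cdot Kp\le p\cdot z$. By Lemma 1(2) and 1(3),

$$\|p\|\le2(s+D),\qquad\|X\bar x\|\le\|Kp\|+D\le\kappa(s+2D).$$

Orthogonality now gives

$$\mu_j\|P_j\bar x\|^2\le\|X\bar x\|^2-s^2\le\kappa^2(s+2D)^2-s^2\le\kappa^2(S_j+2D)^2-S_j^2, \tag{3.2}$$

where the last step uses $\kappa\ge1$.

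To pass from $\bar x$ to $x'$, note that

$$\begin{aligned}\|P_jx'\|^2-\|P_j\bar x\|^2&=h\,(p\cdot z-p\cdot Kp)+\tfrac14\|P_j(x'-x)\|^2\\&\le\tfrac\alpha2\|z\|^2+\tfrac14\alpha^2J\|p\|^2\\&\le\big(\tfrac\alpha2+\alpha^2J\big)(S_j+2D)^2 .\end{aligned}$$

By (2.1), $\frac\alpha2+\alpha^2J\le(2\tau+16\tau^2)/J\le17\kappa^2/J$. Together with (3.2), this proves (3.1).

Since $\|XQ_{j-1}x\|^2\le\|XQ_jx\|^2+\mu_j\|P_jx\|^2$, inequality (3.1) yields

$$S_{j-1}\le\rho_j(S_j+2D).$$

As $\sum\mu_j\le J$, we obtain $S_0\le2ND\prod_j\rho_j\le2e^9N\kappa^ND$. The estimate for the weights is (3.1) with $j=N$. The bound for $\Gamma$ follows from (2.3). ∎

Inside cycle $n$, the vector of net inputs differs from $u_n$ by at most $\alpha J\|p^n\|\le2\alpha J(\|u_n\|+B)$. The intermediate weights are therefore controlled too.

It matters that every example is presented in every cycle. Take $\xi^1=(1,0)$, $\xi^2=(\delta,\delta)$ and $b=0$ in (2.2). Presenting $\xi^2$ repeatedly drives the weight from $(0,1)$ towards $(-\frac12,\frac12)$, and $\|X\omega\|$ from $\delta$ towards $\frac12$.

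The next theorem removes the exponential factor for stochastic inputs.

**Theorem 8 (Mean boundedness theorem)** Let Assumption 1 hold, and let $\nu_0,\nu_1,\dots$ be independent with an arbitrary common distribution. For every $\omega^0$, $\beta\ge0$ and $n$,

$$\mathbb E\big[E(\omega^{nJ})\big]\le C_2N^7(1+\alpha J)^{12}F .$$

For $\beta=0$, the factor $N^7(1+\alpha J)^{12}$ can be replaced by $N^3(1+\alpha J)^6$.

**Proof** Write $\|v\|_*=(\mathbb E\|v\|^2)^{1/2}$, and put $\epsilon=1/(8\Theta)$, with $\Theta$ from Lemma 3.

*Step 1: almost constant rates.* Suppose that $m\le n$ and $\alpha_n\ge(1-\epsilon)\alpha_m$. Put $h=\alpha_m$. For $m\le k\le n$, cycle $k$ coincides with a cycle of step $h$ and right-hand side

$$\tilde b^k=b^k+(1-\alpha_k/h)\,p^k .$$

By Lemma 1(2), $\|\tilde b^k\|\le B+2\epsilon(\|u_k\|+B)$.

Let $T_k,M_k$ be the matrices in (2.4) for step $h$ and order $\nu_k$. Shifting by $x_m$ gives, for $m\le l\le n+1$,

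$$u_l-u_m=\sum_{k=m}^{l-1}\big(YT_{l-1}\cdots T_{k+1}Y^T\big)\,M_k(\tilde b^k-u_m).$$

The vector $M_k(\tilde b^k-u_m)$ depends only on $\nu_0,\dots,\nu_k$. It is therefore independent of the matrix preceding it. Let $S=\max_{m\le l\le n+1}\|u_l\|_*$. By Lemma 3,

$$S\le\|u_m\|_*+2\Theta\big(B+\|u_m\|_*+2\epsilon(S+B)\big).$$

Since $4\Theta\epsilon=\frac12$, it follows that

$$\|u_{n+1}\|_*\le5\Theta\,(B+\|u_m\|_*). \tag{3.3}$$

If $\beta=0$, we may take $m=0$, and (2.3) proves the second assertion.

*Step 2: rates that are not yet small.* Suppose that $\alpha_n\ge1/(J\sqrt N)$. Shift by $x_0$ and sum Lemma 1(4) with $j=N$. This gives

$$\sum_{k=0}^n\alpha_k\|p^k\|^2\le4D^2\sum_{k=0}^n\alpha_k\le4\alpha(n+1)D^2 .$$

At least $\epsilon(n+1)/2$ integers $m$ lie in $[(1-\epsilon)n,\,n]$. Each satisfies $\alpha_n\ge(1-\epsilon)\alpha_m$, because $1/\eta_k=1/\eta_0+\beta k$. Taking expectations, we find one of them with

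$$\|p^m\|_*^2\le\frac{8\alpha D^2}{\epsilon\alpha_n}\le64\,\Theta\Lambda\sqrt N\,D^2=2^{11}N^2\Lambda^4D^2 .$$

Since $\|u_m\|\le\Lambda\|p^m\|+B$, inequality (3.3) gives

$$\|u_{n+1}\|_*\le C_3N^{5/2}\Lambda^6D. \tag{3.4}$$

*Step 3: small rates.* Let $n_1$ be the first index with $\alpha_{n_1}<1/(J\sqrt N)$. If there is none, (3.4) is enough. Otherwise the bound in (3.4) holds for $u_0,\dots,u_{n_1}$.

Apply Theorem 7 from cycle $n_1$ on, with $\alpha_{n_1}$ in place of $\alpha$. By (2.1), the corresponding $\kappa^N$ is less than $2$. Hence

$$\|u_n\|\le C_4N(\|u_{n_1}\|+B)\qquad(n\ge n_1).$$

Thus $\|u_n\|_*\le C_5N^{7/2}\Lambda^6D$ for all $n$, and (2.3) completes the proof. ∎

For general orders the exponential factor cannot be removed, even if the order is changed only $N-3$ times.

**Theorem 9 (Growth theorem)** Let Assumption 1 hold, with $N\ge3$ and $\alpha\le1/(8N^2)$. Whatever the functions $f_i$ and the coefficient $\lambda$,

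$$\Gamma(N,J,\alpha)\ge\frac12\,\kappa_J^{\,2N-4}.$$

**Proof** Put $m=N-2$. Let $\phi$ be the largest multiple of $\pi/J$ not exceeding $\phi_0=\arctan\tau_J$. Since $\tau_J\le\alpha J/\pi$,

$$\ln(\kappa_J\cos\phi)=\int_\phi^{\phi_0}\tan y\,dy\le\alpha .$$

As $2m\alpha\le\frac1{12}$, we have

$$(\cos\phi)^{-2m}\ge e^{-1/12}\kappa_J^{2m}. \tag{3.5}$$

Taking $n=0$ and a large initial weight shows that $\Gamma\ge1$. This settles the case $\phi=0$, by (3.5). It also settles the case $J<12N^{3/2}$, in which $\tau_J^2<1/(4N)$ and $\kappa_J^{2m}<2$.

In the remaining case, choose $h\in(0,\alpha]$ with

$$t=\frac h{2-h}\cot\frac\pi J=\tan\phi .$$

Take the vectors of Lemma 6, and put $W_0=\{0\}$ and

$$V_j=\mathbb R\mathbf 1\oplus\big(W_{m+1}\cap W_j^\perp\big),\qquad0\le j\le m .$$

These spaces decrease, and $\dim V_0=N$. Let $\nu^{(j)}$ list the examples counterclockwise according to $\theta_j$. Define $\Pi_j$ as in Lemma 4, and put $H_j=(\cos\phi)\,Z\Pi_j$. By Lemma 5(3), $\|H_j\|\le1$.

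Lemma 6(1) shows that $c_j\in W_j$, so $c_j\perp V_j$. By Lemma 5(1) and 5(2), $Z\Pi_j$ fixes $c_j+ts_j$. Hence

$$H_j(c_j+ts_j)=c_{j+1}.$$

Moreover, $s_j-P_{W_j}s_j$ lies in $V_j$, on which $H_j$ vanishes. Therefore

$$\|H_jc_j-c_{j+1}\|=t\,\|H_jP_{W_j}s_j\|\le\frac{6Nt}{J}\le2N\alpha .$$

The $H_j$ are contractions, so these errors at most add:

$$\|H_m\cdots H_1c_1-c_{m+1}\|\le2N^2\alpha\le\frac14 .$$

By Lemma 4, (2.7) and (3.5),

$$\Gamma(N,J,\alpha)\ge\frac9{16}(\cos\phi)^{-2m}\ge\frac9{16}e^{-1/12}\kappa_J^{2m}>\frac12\kappa_J^{2m}.\qquad∎$$

Theorems 7 and 9 prove (1.3). They also locate the learning rates that are safe for every sequence of orders.

**Corollary 10** (1) Let $a_N>0$ be a prescribed value of $\lambda\eta_0J$. Then $\sup_J\Gamma(N,J,a_N/J)$, taken over $J\ge\max\{2,a_N\}$, is bounded by a polynomial in $N$ if and only if

$$a_N=O\big(\sqrt{(\ln N)/N}\big).$$

(2) For fixed $N\ge3$ and $0<\alpha\le1$, the growth factor lies between two positive constant multiples of $J^{2N-4}$ and $J^{2N}$.

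**Proof** Letting $J\to\infty$ in Theorem 9, and using (2.1) in Theorem 7, we get

$$\frac12\Big(1+\frac{a^2}{4\pi^2}\Big)^{N-2}\le\sup_J\Gamma(N,J,a/J)\le C_1N^2\Big(1+\frac{4a^2}{\pi^2}\Big)^N .$$

This proves (1). Shortening all inputs by a common factor has the same effect on the net inputs as lowering the learning rates. Hence $\Gamma$ is nondecreasing in $\alpha$. Part (2) follows from Theorem 7 and from Theorem 9 applied to $\min\{\alpha,1/(8N^2)\}$. ∎

## 4 An example with as many weights as examples

The construction in Theorem 9 uses many more examples than weights. At the Kaczmarz step $\alpha=1$, exponential growth already occurs for square systems. We show that

$$\Gamma(J,J,1)\ge(9/8)^m,\qquad m=\lfloor(J-2)/4\rfloor,\quad J\ge6. \tag{4.1}$$

For an order $\nu$, let $(S_\nu w)_i$ be the entry of $w$ at the cyclic predecessor of $i$. Let $w\perp\mathbf 1$, and let $\nu$ be uniformly random. For $i\ne k$, the pair of predecessors $(l,l')$ of $(i,k)$ is uniform on the $(J-1)(J-2)$ pairs with $l\ne l'$, $l\ne i$, $l'\ne k$ and $(l,l')\ne(k,i)$. Hence

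$$\mathbb E\big[(S_\nu w)_i(S_\nu w)_k\big]=\frac{w_i^2+w_k^2-\|w\|^2}{(J-1)(J-2)},\qquad\mathbb E\big[(S_\nu w)_i^2\big]\le\frac{\|w\|^2}{J-1}.$$

The absolute row sums of this second moment matrix, and hence its norm, are at most $2\|w\|^2/(J-2)$. For every subspace $W$ of dimension at most $m$, some order therefore satisfies

$$\|P_{W^\perp}S_\nu w\|^2\ge\frac12\|w\|^2. \tag{4.2}$$

Start with a unit vector $w^0\perp\mathbf 1$, and put $V_0=\mathbb R^J$. For $j=1,\dots,m$, let

$$W_j=\operatorname{span}\{w^0,\dots,w^{j-1}\},\qquad V_j=W_j^\perp .$$

Choose $\nu=\nu^{(j)}$ by (4.2) for $W_j$ and $w^{j-1}$. With $h=1$, put $w^j=Z\Pi_jw^{j-1}$. Then $w^j-w^{j-1}\in V_j$.

The vector $\Pi_jw^{j-1}=(I+L_j^0)p$ consists of the partial sums of some $p\in W_j$, whose entries add up to zero. Thus $(I-S_\nu)w^j=p\in W_j$. Since also $w^{j-1}\in W_j$,

$$P_{V_j}S_\nu w^{j-1}=P_{V_j}(I-S_\nu)(w^j-w^{j-1}).$$

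By (4.2) and $\|I-S_\nu\|\le2$, we have $\|w^j-w^{j-1}\|^2\ge\frac18\|w^{j-1}\|^2$. The increment is orthogonal to $w^{j-1}$, so $\|w^j\|^2\ge\frac98\|w^{j-1}\|^2$. Lemma 4 and (2.7) now give (4.1).

On the same data, Theorem 8 gives a bound polynomial in $J$ for every fixed order, and for the expected error under uniformly random orders. The bad sequence of orders has positive probability, so the bound in expectation cannot be made a sure bound.

In both constructions the growth is caused by the penalty term alone. They use badly conditioned inputs, a large initial weight, many cycles and a small $\beta$. We have not determined the exact base between $\kappa_J^2$ and $\kappa_{2J}^2$.

Finally, the estimates for $u_n$ use only the boundedness of the right-hand sides. Shifting by $x_0$ shows that they bound the growth of the residual $\|Xx_n-b\|$, relative to $\|Xx_0-b\|$, in the relaxed Kaczmarz iteration (2.2) for any system $Xx=b$, consistent or not. The lower bounds hold there with $b=0$.
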